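# The risk-security tradeoff on optimally designed coordination networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who tunes log-linear learning in a graphical coordination game must trade security against broad attacks for exposure to focused attacks. Paarporn, Alizadeh, and Marden established this in the worst case over networks. We determine how far the tradeoff improves when the operator also chooses the network. As in their model, all agents share one perceived gain, which may be random, and the true gain is $\alpha_{\rm sys}$. The complete graph has no tradeoff. We prove that every other connected network has one, unless it has $\Omega(1/\alpha_{\rm sys})$ links per agent. For large connected networks with at most $\rho\ge2$ links per agent, the smallest level to which both risks can be held is $(2+o(1))\alpha_{\rm sys}/\rho$ as $\rho\alpha_{\rm sys}\to0$. For fixed $1\le\rho<2$, this level stays bounded away from zero as $\alpha_{\rm sys}\to0$.

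## I. Introduction

Log-linear learning steers a network of coordinating agents to the convention of highest welfare [2], [3], but an adversary can disrupt it. In a *broad* attack, each agent receives one imposter neighbor. In a *focused* attack, some agents are locked into actions chosen by the adversary.

Paarporn, Alizadeh, and Marden [1] study an operator who responds by overstating the advantage of the better convention. Overstatement resists broad attacks but causes losses under focused attacks. They compute both risks in the worst case over connected networks, for deterministic and randomized operators. The two worst cases are taken separately, and both are realized or approached by stars. This leaves open whether a well-chosen network avoids the tradeoff.

Our first contribution is a lower bound for each individual connected network other than the complete graph (Section III). With $\rho$ links per agent, full security against broad attacks forces a focused risk of order $1/\rho$, provided $\rho\alpha_{\rm sys}$ is below an absolute constant. Here $\alpha_{\rm sys}$ is the true advantage of the better convention.

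Our second contribution concerns the design of large networks under a link budget (Section IV). For $\rho\ge2$ and $\rho\alpha_{\rm sys}\to0$, the smallest achievable maximum of the two risks is asymptotic to $2\alpha_{\rm sys}/\rho$. An explicit network attains this with a deterministic gain. For fixed $\rho<2$ and small $\alpha_{\rm sys}$, one of the two risks is bounded below by a positive constant on every large network.

The closest work on specific topologies concerns imposters alone. Brown, Borowski, and Marden [4] characterize when imposters destabilize the better convention on a given graph, and ask how graph structure affects susceptibility. Paarporn et al. [5] compute efficiency losses on ring networks. Without an adversary, Wang, Akyol, and Vasconcelos [6] find regular networks optimal for coordination under bounded rationality. Our optimal networks are far from regular.

Our threshold of two links per agent has relatives in extremal graph theory. Farley and Proskurowski [7] showed that an $N$-vertex graph without a matching cut has at least $3(N-1)/2$ edges. The graph $K_{2,N-2}$, which appears in our construction, maximizes algebraic connectivity for its size, by recent proofs of Kolokolnikov's conjecture [8], [9]. We need a different conclusion, namely linearly many miscoordinated links in every stable state, and we do not use these results.

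## II. Preliminaries

### A. The game and the learning rule

Let $G=(\mathcal N,\mathcal E)$ be a connected simple graph with $N\ge3$ agents, $m$ links, degrees $d_i$, and density $\rho_G=m/N$. For $A\subseteq\mathcal N$, let $e(A)$ count the links inside $A$, let $\partial A$ count the links leaving $A$, and let $\operatorname{vol}A=\sum_{i\in A}d_i$. For disjoint sets, $e(A,B)$ counts the links between them. For a vector $w$, write $w(A)=\sum_{i\in A}w_i$.

Each agent plays $x$ or $y$, and we identify a profile with its set $X$ of $x$-players. Throughout, $s=\alpha_{\rm sys}>0$. A link is worth $1+s$ if both ends play $x$, $1$ if both play $y$, and $0$ otherwise. Counting each link once, the welfare is
$$W(X)=m-\partial X+s\,e(X).\tag{1}$$

The agents run log-linear learning with $s$ replaced by a perceived gain $\alpha>0$. Its stochastically stable states (SSS) are the maximizers of the game's potential [2], [3], which we write out in Section V-A.

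### B. Attacks and risks

We use the attacks of [1]. A broad attack chooses $T\subseteq\mathcal N$. Each agent in $T$ receives an imposter neighbor playing $x$, and each other agent receives one playing $y$. Imposters affect perceived utilities but not welfare.

A focused attack $F=(F_x,F_y)$ fixes the actions of a nonempty proper subset of the agents. A profile is *feasible* if it respects these actions. The remaining agents are *free*.

For a given attack and gain, the *risk* is $1-W(X)/W^*$. Here $X$ is an SSS of least welfare, and $W^*$ is the largest feasible welfare. Under a broad attack, $W^*=(1+s)m$.

An operator strategy $\mu$ is a finitely supported distribution of the gain. The adversary knows $G$ and $\mu$ but not the realized gain. We write $R_{\rm b}=R_{\rm b}(G,\mu)$ for the largest expected risk of a broad attack, and $R_{\rm f}=R_{\rm f}(G,\mu)$ for that of a focused attack. The metrics of [1] are the suprema of these quantities over $G$.

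We use one result of [1], its Theorem 2: a deterministic gain $\alpha\ge s$ satisfies, on every network,
$$R_{\rm f}\le1-\frac{1+s}{1+\alpha}.\tag{2}$$

## III. The tradeoff on a given network

Define $\psi(z)=z(1-\ln z)$ for $0<z\le1$, and $\psi(z)=1$ for $z>1$. This function is nondecreasing and tends to $0$ as $z\to0$.

**Theorem 1.** *If $G$ is connected and not complete, then every strategy $\mu$ satisfies*
$$R_{\rm b}\ \ge\ \frac{s}{(1+s)\rho_G}\Big(1-\frac1N\Big)\Big[1-\psi\big(1250\,\rho_G(R_{\rm f}+s)\big)\Big].\tag{3}$$
*In particular, $R_{\rm b}=0$ implies $R_{\rm f}\ge 1/(1250\rho_G)-s$. If $G$ is complete, then for every $s>0$ some deterministic gain gives $R_{\rm b}=R_{\rm f}=0$.*

The proof is in Section V, and we have not optimized the constant. Connectivity is essential, since disjoint cliques of equal size inherit the immunity of the complete graph. The main step of the proof shows that a single link leaving a large clique destroys this immunity.

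When the focused risk is small, the bound can be sharpened.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $N_0$, depending only on $\varepsilon$, with the following property. Let $G$ be connected and not complete, with $N\ge N_0$. If a strategy satisfies $\rho_G(R_{\rm f}+s)\le c$, then*
$$R_{\rm b}\ge(2-\varepsilon)\frac{s}{\rho_G}.$$
*If moreover $\rho_G\le2-\varepsilon$, then $R_{\rm b}\ge c$.*

The proof is in Section VI. The idea is that low focused risk requires leaving almost all agents unprotected against $y$-imposters, and each link among these agents then loses $s$. If they have noticeably fewer than two links per agent, a different broad attack miscoordinates linearly many links.

## IV. Network design under a link budget

A *design with budget $\rho\ge1$* is a connected network with $N$ agents and at most $\rho N$ links, together with a strategy. Let $R_N^\star(\rho)$ be the infimum of $\max\{R_{\rm b},R_{\rm f}\}$ over these designs.

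**Theorem 3.** *Fix $\rho\ge1$ and $s>0$. For all sufficiently large $N$, there are designs with budget $\rho$ and a deterministic gain that achieve the following.*

1. *$R_{\rm b}=0$ and $R_{\rm f}\le1/\rho$. If $\lfloor\rho\rfloor>1/s$, then also $R_{\rm f}=0$.*
2. *$R_{\rm f}=0$ and $R_{\rm b}\le2s/\rho$, provided $\rho\ge2$ and $s\le1/3$.*

The constructions are in Section VII. The complete graph exceeds the budget once $N>2\rho+1$, so our lower bounds then apply to every design.

**Corollary 1.** *If $\rho s\le1/2500$ and $N$ is sufficiently large, the infimum of $R_{\rm f}$ over designs with $R_{\rm b}=0$ lies between $1/(2500\rho)$ and $1/\rho$.*

*Proof.* Combine Theorem 1 with part 1 of Theorem 3. ∎

**Corollary 2.** *The following hold for $N$ sufficiently large in terms of the other parameters.*

1. *For each $\rho\in[1,2)$ there is $c_\rho>0$ such that $R_N^\star(\rho)\ge c_\rho$ whenever $s\le c_\rho$.*
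2. *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, whenever $2\le\rho\le c_\varepsilon/s$,*
$$(2-\varepsilon)\frac s\rho\ \le\ R_N^\star(\rho)\ \le\ \frac{2s}\rho .$$
3. *If $\lfloor\rho\rfloor>1/s$, then $R_N^\star(\rho)=0$.*

*Proof.* For part 1, apply Theorem 2 with $\varepsilon=(2-\rho)/2$, and put $c_\rho=c/4$. If $R_{\rm f}\le c/4$, then $\rho_G(R_{\rm f}+s)\le c$, so $R_{\rm b}\ge c$.

For part 2, put $c_\varepsilon=\min\{c/2,1/2\}$. If $R_{\rm f}\ge s$, then $R_{\rm f}\ge2s/\rho$. Otherwise $\rho_G(R_{\rm f}+s)\le2\rho s\le c$, and Theorem 2 applies. The upper bound and part 3 follow from Theorem 3. ∎

Randomization significantly improves the worst-case tradeoff in [1]. In the regime of part 2, it does not change the leading term of $R_N^\star(\rho)$.

## V. Proof of Theorem 1: the cost of protecting an agent

### A. Potential functions

Put $\theta=\alpha/(2+\alpha)\in(0,1)$. We also refer to $\theta$ as the gain. Define
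$$\Phi(X)=\theta\operatorname{vol}X-\partial X .$$
The perceived value of all links is $m-\partial X+\alpha e(X)=m+(1+\alpha/2)\Phi(X)$. Under a focused attack, the SSS are therefore the feasible maximizers of $\Phi$.

A broad attack adds $(1+\alpha)|X\cap T|-|X\setminus T|$ to the potential, up to a constant. After division by $1+\alpha/2$, its SSS are the maximizers of
$$\Phi_T(X)=\theta(\operatorname{vol}X+|X|)-\partial X+|T|-|X\triangle T|.\tag{4}$$
Equivalently, $\Phi_T(X)=g(X)-\partial X$, where $g_i=\theta(d_i+1)\pm1$ and the sign is positive exactly on $T$.

By (1), the welfare lost under a broad attack at a profile with $y$-players $Y$ is
$$(1+s)m-W(\mathcal N\setminus Y)=s\,e(Y)+(1+s)\partial Y.\tag{5}$$

### B. Excess miscoordination

For a focused attack $F$, let $\kappa_F$ be the minimum of $\partial X$ over feasible profiles. Let $\Delta_F(\theta)$ be the maximum of $\partial X-\kappa_F$ over its SSS. Put $D(\theta)=\max_F\Delta_F(\theta)$.

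**Lemma 1.** *The function $D$ is nondecreasing. For every strategy and every $t>0$,*
$$\Pr[D(\theta)\ge t]\le m(R_{\rm f}+s)/t .$$

*Proof.* Fix $F$, and let $X,X'$ be SSS at gains $\theta<\theta'$. Optimality gives
$$\theta(\operatorname{vol}X'-\operatorname{vol}X)\le\partial X'-\partial X\le\theta'(\operatorname{vol}X'-\operatorname{vol}X).$$
Hence $\operatorname{vol}X'\ge\operatorname{vol}X$ and $\partial X'\ge\partial X$. So $\Delta_F$ and $D$ are nondecreasing.

We have $W(X)\le(1+s)(m-\partial X)$ and $W^*\ge m-\kappa_F>0$. The risk of $F$ at gain $\theta$ is thus at least $\Delta_F(\theta)/m-s$.

If the event $D(\theta)\ge t$ is possible, let $\theta_0$ be the smallest gain in the support at which it occurs. Choose $F$ attaining $D(\theta_0)$. Its expected risk is at least $t\Pr[\theta\ge\theta_0]/m-s$. ∎

### C. Cells

Fix $\theta$. A *cell* is an inclusion-minimal nonempty set $A$ with $\Phi(A)\ge0$. Cells sustain $x$ without outside help, and so are autonomous in the sense of Young [10].

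**Lemma 2.** *The following hold.*

1. *Every union $U$ of cells satisfies $\partial U\le D(\theta)$.*
2. *Disjoint cells $A_1,\dots,A_k$ satisfy $\sum_j\partial A_j\le4D(\theta)$.*
3. *Let $A$ be a cell with $n=|A|$, $v=\operatorname{vol}A$, and $b=\partial A$. Let $d_i^A$ count the neighbors of $i$ in $A$. Then*
$$(1+\theta)d_i^A\ge\theta v-b\quad(i\in A),\qquad\theta n\le1+\theta+\frac{bn}{v}.\tag{6}$$
4. *$\theta N\le13D(\theta)+2$.*

*Proof.* 1) The function $\Phi$ is supermodular. For a cell $A$ and any $X$, minimality gives
$$\Phi(X\cup A)-\Phi(X)\ge\Phi(A)-\Phi(X\cap A)\ge0 .$$
So $U$ maximizes $\Phi$ among its subsets. If $U\notin\{\varnothing,\mathcal N\}$, fix its complement to $y$. Then $U$ is an SSS and $\kappa_F=0$. Otherwise $\partial U=0$.

2) Include each cell in $U$ independently with probability $1/2$. A link counted in the sum is counted at most twice, and it leaves $U$ with probability $1/2$. Now apply part 1.

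3) The inequality $\Phi(A\setminus\{i\})\le0$ reads
$$\theta v-b\le(1+\theta)d_i^A-(1-\theta)(d_i-d_i^A).$$
This gives the first bound. Summing it over $i\in A$ and dividing by $v$ gives the second.

4) If $\mathcal N$ is a cell, then (6) gives $\theta N\le2$. Otherwise every cell has $b\ge1$, so $\theta n\le2+b\le3b$. Take a maximal family of disjoint cells, with union $U$. By part 2, $\theta|U|\le12D(\theta)$. The complement contains no cell, so $\Phi(\mathcal N\setminus U)\le0$. Hence $\theta|\mathcal N\setminus U|\le\partial U\le D(\theta)$. ∎

### D. Protected agents

Consider the broad attack $T=\varnothing$, in which all imposters play $y$. Let $P_\theta$ be an SSS of smallest cardinality. We call its members *protected*. For every nonempty $B\subseteq P_\theta$, the inequality $\Phi_\varnothing(P_\theta)>\Phi_\varnothing(P_\theta\setminus B)$ reads
$$(1-\theta)|B|<\Phi(B)+2e(B,P_\theta\setminus B).\tag{7}$$
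For $P_\theta=\mathcal N$, this is the stability condition in [4, Theorem 1].

**Lemma 3.** *If $G$ is connected and not complete, then $|P_\theta|\le1250\,D(\theta)$ for every $\theta\in(0,1)$.*

*Proof.* At $\theta=1/2$, all $g_i$ are nonnegative and at least one is positive, so $P_{1/2}=\mathcal N$. Since $D$ is nondecreasing, it suffices to treat $\theta\le1/2$. Write $P=P_\theta$ and $D=D(\theta)$. Take a maximal family of disjoint cells contained in $P$, with union $U$.

*Step 1: every cell of the family has an outgoing link.* Otherwise $\mathcal N=P$ is a cell. Let $d_{\min}$ and $\bar d$ be the minimum and average degrees. By (7) and (6),
$$\frac{N}{2m+N}<\theta\le\frac{d_{\min}}{2m-d_{\min}} .$$
Rearranging gives $\bar dN<d_{\min}(\bar d+2)\le\bar d(d_{\min}+2)$. Hence $d_{\min}=N-1$, and $G$ is complete, a contradiction.

*Step 2: reduction to cells with few outgoing links.* The set $P\setminus U$ contains no cell, so $\Phi(P\setminus U)\le0$. By (7) and Lemma 2,
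$$|P\setminus U|\le4\partial U\le4D .$$
Call a cell $A$ of the family *isolated* if $|A|\ge300\,\partial A$. By Lemma 2, the other cells contain at most $1200D$ agents. It remains to show that the isolated cells contain at most $34D$ agents.

*Step 3: isolated cells are almost cliques.* Let $A$ be isolated, with parameters $n,v,b$ as in (6). Then $n\ge300b$ and $b\ge1$. By (7),
$$\theta v>(1-\theta)n-b\ge n/3.\tag{8}$$
The second bound in (6) gives $\theta n\le1+\theta+3\theta b\le1+\theta n/75$, so $\theta n<1.1$. The first bound in (6), together with (8), then gives
$$d_i^A>n-2\theta n-2b>n-2b-3 .$$
By integrality,
$$d_i^A\ge n-4b\qquad(i\in A).\tag{9}$$

Since $v\le n(n-1)+b$, inequality (8) also gives $\theta n^2>n-2b$. Combining this with (9) and $d_i\le n+b$, we obtain
$$1-\frac{6b}n\le\theta d_i\le2\qquad(i\in A).\tag{10}$$

*Step 4: the attack.* Color the isolated cells with two colors so as to maximize the number of links between cells of different colors. Each cell then sends at most half of its outgoing links to cells of its own color, since otherwise recoloring it would increase that number. *Select* a color class containing at least half of the agents in isolated cells. Fix all agents outside the selected cells to $x$.

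In each selected cell $A$, choose a set $Q$ of free agents. It must contain every agent of $A$ with a neighbor outside $A$, and its size $f$ must satisfy
$$n/12-2\le f\le n/12,\qquad n-f\text{ odd}.$$
Such a set exists because $f\ge23b$, while at most $b$ agents have outside neighbors. List the agents of $A\setminus Q$ in nondecreasing order of their number of neighbors in $Q$. Fix them alternately to $y,x,y,\dots,x,y$.

For $i\in Q$, let $h_i$ be its number of fixed $y$-neighbors in $A$ minus its number of fixed $x$-neighbors in $A$. Let $o_i$ be its number of neighbors outside the selected cells. Then
$$|h_i|\le4b,\qquad f-4b\le h(Q)\le f,\qquad b/2\le o(Q)\le b.\tag{11}$$
The first bound holds because $A$ has one more fixed $y$-agent than fixed $x$-agents, and by (9) agent $i$ is adjacent to all but at most $4b-1$ of them. For the second, $h(Q)$ is an alternating sum of an odd number of nondecreasing terms. It lies between the first and last terms, and both are in $[f-4b,f]$ by (9). The third follows from the coloring.

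*Step 5: it is stable for all free agents to play $x$.* Put $w_i=\theta d_i+o_i-h_i$. By (10) and (11),
$$|w_i|\le7b,\qquad w(Q)\ge\frac b2-\frac{6bf}n\ge0 .$$
Let $B\subseteq Q$ and $j=\min\{|B|,|Q\setminus B|\}$. Since $w(B)\ge-w(Q\setminus B)$, we have $w(B)\ge-7bj$. By (9), $e(B,Q\setminus B)\ge j(f/2-4b)\ge7bj$. Hence
$$w(B)+e(B,Q\setminus B)\ge0.\tag{12}$$

Let $\mathcal Q$ be the set of all free agents, and let $X=F_x\cup\mathcal Q$. Every link between two selected cells has both ends in $\mathcal Q$. So for each $B\subseteq\mathcal Q$,
$$\Phi(X)-\Phi(X\setminus B)=w(B)+e(B,\mathcal Q\setminus B).$$
This is nonnegative, by summing (12) over the selected cells. Thus $X$ is an SSS.

Comparing $X$ with the feasible profile $F_x$ gives
$$D\ge\partial X-\partial F_x=\sum\big(h(Q)-o(Q)\big)\ge\sum\Big(\frac n{12}-7b\Big)\ge\frac3{50}\sum n,$$
where the sums run over the selected cells. The isolated cells therefore contain at most $100D/3\le34D$ agents. ∎

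*Proof of Theorem 1.* Suppose $G$ is not complete, and put $z=1250\rho_G(R_{\rm f}+s)$. Lemmas 1 and 3 give $\Pr[|P_\theta|\ge uN]\le z/u$ for $u>0$. Hence
$$\mathbb E|P_\theta|\le N\int_0^1\min\{1,z/u\}\,du=N\psi(z).\tag{13}$$
By connectivity, $e(Y)+\partial Y\ge|Y|$ for every $Y\ne\mathcal N$, and $e(\mathcal N)\ge N-1$. By (5), the attack $T=\varnothing$ therefore causes a loss of at least $s(1-1/N)(N-|P_\theta|)$. Taking expectations and dividing by $(1+s)m$ proves (3).

Now let $G$ be complete. If $\theta>1/N$, all $g_i$ are positive under every broad attack, so $R_{\rm b}=0$. If $s/(2+s)>1/N$, the gain $\alpha=s$ thus makes both risks zero.

Otherwise choose $\theta\in(1/N,1/(N-1))$. Consider a focused attack with $f$ free agents, and put $j=|F_y|-|F_x|$. If $k$ free agents play $x$, then $\Phi$ equals a constant plus
$$k\big(\theta(N-1)-j\big)-k(f-k).$$
For every gain in $(0,1/(N-1))$, the unique maximizer is $k=f$ when $j\le0$, and $k=0$ when $j\ge1$. The SSS is thus the same as at the true gain, and it maximizes welfare. ∎

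## VI. Proof of Theorem 2: polarizing sparse sets

The next lemma builds a broad attack at random. It compares the effect of random imposters with the cost of a boundary, in the spirit of the Imry–Ma argument [11]. It also splits a spanning tree into randomly assigned pieces, a standard device for bounding bisection width.

**Lemma 4.** *For every $\eta\in(0,1)$ there are $\delta\in(0,1)$ and $N_1$ with the following property. Let $G$ be connected with $N\ge N_1$, and suppose $H\subseteq\mathcal N$ satisfies*
$$e(H)\le2|H|-\eta N,\qquad\partial H\le\delta N.\tag{14}$$
*Then there is a broad attack under which, at every gain $\theta\le\delta$, every SSS $X$ has $\partial X>\delta N$.*

*Proof.* Put $k=\lceil24/\eta\rceil$. We take $\delta$ sufficiently small in terms of $\eta$, and then $N$ sufficiently large.

We will choose $T\subseteq H$. For $Z\subseteq H$, define
$$\Gamma(Z)=e(Z,H\setminus Z)+|Z\triangle T| .$$
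Let $X$ be an SSS at a gain $\theta\le\delta$. Comparing it with $(X\setminus H)\cup Z$ in (4) gives
$$\Gamma(X\cap H)\le\Gamma(Z)+\partial H+\theta(\operatorname{vol}H+|H|)\le\Gamma(Z)+7\delta N.\tag{15}$$

Let $\mathcal Z=\{X\cap H:X\subseteq\mathcal N,\ \partial X\le\delta N\}$. A profile is determined by one agent's action and the miscoordinated links of a fixed spanning tree. Therefore
$$|\mathcal Z|\le2\sum_{j\le\delta N}\binom Nj\le2(3/\delta)^{\delta N}.\tag{16}$$
The exponential rate in (16) tends to zero with $\delta$. It suffices to find $T$ such that no SSS at a gain $\theta\le\delta$ has $X\cap H\in\mathcal Z$.

Delete from the induced graph $G[H]$ all agents with more than $k$ neighbors in $H$. There are at most $4N/k$ of them. For each remaining component $C$, let $\iota(C)$ count the links of $G[H]$ with an end in $C$. No link meets two components, so
$$\sum_C\big(2|C|-\iota(C)\big)\ge2|H|-\frac{8N}k-e(H)\ge\frac{2\eta N}3 .$$
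Call a component *large* if it has at least $k$ agents, and *small* otherwise. One of these two classes contributes at least $\eta N/3$ to the sum.

*Case 1: the large components contribute at least $\eta N/3$.* Let $\ell$ be their total number of agents. Partition each of them into connected pieces of between $k$ and $k^2$ agents, as follows. Root a spanning tree, and repeatedly detach a lowest vertex having at least $k$ descendants, counting itself, together with those descendants. Each detached piece has at most $1+k(k-1)$ agents. Merge the final remainder, which has fewer than $k$ agents, with the last piece.

Put each piece in $T$ independently with probability $1/2$. At least $\ell-N/k$ links lie inside pieces. Every other link of $G[H]$ meeting a piece joins $T$ to $H\setminus T$ with probability $1/2$. Hence
$$\mathbb E\,\Gamma(T)\le\frac12\Big(\ell-\frac{\eta N}3+\frac Nk\Big)\le\frac\ell2-\frac{\eta N}7 .$$
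By Markov's inequality, $\Gamma(T)\le\ell/2-\eta N/14$ with probability at least $\eta/7$.

For fixed $Z$, the variable $|Z\triangle T|$ has mean at least $\ell/2$. The pieces contribute to it independently, and their squared sizes sum to at most $k^2N$. Hoeffding's inequality gives
$$\Pr\Big[|Z\triangle T|\le\frac\ell2-\frac{\eta N}{28}\Big]\le\exp\Big(-\frac{\eta^2N}{392k^2}\Big).$$
By (16) and a union bound, some $T$ satisfies $\Gamma(Z)>\Gamma(T)+\eta N/28$ for all $Z\in\mathcal Z$. When $7\delta\le\eta/28$, inequality (15) with $Z=T$ excludes $X\cap H\in\mathcal Z$.

*Case 2: the small components contribute at least $\eta N/3$.* Each contributes less than $2k$, so at least $\eta N/(6k)$ of them have $\iota(C)\le2|C|-1$. From these, discard the at most $\delta N$ components that have a link leaving $H$. For small $\delta$, there remain $J\ge\eta N/(12k)$ components. Each satisfies
$$\partial C=\iota(C)-e(C)\le|C| .$$

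Put each of these $J$ components in $T$ independently with probability $1/(10k)$. By Markov's inequality, $|T|\le J/5$ with probability at least $1/2$. A fixed set $Z$ with $|Z|\le J/2$ is disjoint from at least $J/2$ of the components. The probability that none of those is chosen is at most $\exp(-J/(20k))$.

By (16), we can therefore choose $T$ with two properties. First, $|T|\le J/5$. Second, every $Z\in\mathcal Z$ with $|Z|\le J/2$ is disjoint from some chosen component.

Let $X$ be an SSS at a gain $\theta\le\delta$. For small $\delta$, inequality (15) with $Z=\varnothing$ gives
$$|X\cap H|\le2|T|+7\delta N\le J/2 .$$
If $X\cap H\in\mathcal Z$, then $X$ is disjoint from some chosen component $C$. But then
$$\Phi_T(X\cup C)-\Phi_T(X)\ge\theta(\operatorname{vol}C+|C|)+|C|-\partial C>0,$$
a contradiction. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $\eta=\varepsilon/4$. Take $c\le\delta/28$ and $N_0\ge\max\{N_1,28/\delta\}$. Since $\rho_G\ge2/3$, the hypothesis gives $s\le2c$.

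For $\theta>\delta$, part 4 of Lemma 2 gives $D(\theta)\ge\delta N/14$. By Lemma 1,
$$\Pr[\theta>\delta]\le14c/\delta\le1/2 .$$

Suppose some set $H$ satisfies (14). By (5), the attack of Lemma 4 gives
$$\rho_GR_{\rm b}\ge\delta/2\ge14c\ge2s .$$
This case includes $\rho_G\le2-\varepsilon$, by taking $H=\mathcal N$, and there it yields $R_{\rm b}\ge c$.

Suppose instead that no set satisfies (14). Use the attack $T=\varnothing$, and put $Y=\mathcal N\setminus P_\theta$. At each gain, either $\partial Y>\delta N\ge2sN$ or $e(Y)>2|Y|-\eta N$. In both cases the loss (5) is at least $s(2|Y|-\eta N)$. By (13),
$$\rho_GR_{\rm b}\ge s\,\frac{2-2\psi(1250c)-\eta}{1+2c}.$$
This is at least $(2-\varepsilon)s$ when $c$ is sufficiently small. ∎

## VII. Proof of Theorem 3: the designs

*Part 1.* Let $k=\lfloor\rho\rfloor$. Use the ring in which every agent is linked to the $k$ nearest agents on each side, as in [5]. If $\alpha>1/k$, then $\theta(2k+1)>1$. All $g_i$ are then positive, so $R_{\rm b}=0$.

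If $s>1/k$, take $\alpha=s$, which gives $R_{\rm f}=0$. Otherwise take $\alpha$ slightly above $1/k$. Then (2) gives $R_{\rm f}\le1/(k+1)<1/\rho$.

*Part 2.* Take $\alpha=s$, so that $R_{\rm f}=0$ and $\theta\le1/7$. If $\rho=2$, use $K_{2,n}$ with $n=N-2$. Call the two agents of its smaller side *hubs*.

If $\rho>2$, use $K_{2,n}$ together with a clique on $q=N-n-2$ further agents, joined to one hub by a single link. Choose $q$ as large as the budget allows. Then $q=\Theta(\sqrt N)$. In both cases $m=\rho N-O(\sqrt N)$.

Fix a broad attack and an SSS $X$. For large $N$, every clique agent has $g_i\ge\theta q-1>1$. If some clique agents played $y$, switching them all to $x$ would raise $g(X)$ by more than $1$ and $\partial X$ by at most $1$. So the clique plays $x$.

Let $B$ be the agent set of $K_{2,n}$. If the hubs disagree, exactly $n$ links inside $B$ are miscoordinated. Consider switching all of $B$ to $x$, or all of $B$ to $y$. The two resulting changes in $\Phi_T$ sum to at least
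$$2(n-1)-\sum_{i\in B}|g_i|\ \ge\ 2(n-1)-(n+2)-\frac{5n+3}7 .$$
This is positive for $n\ge16$, so the hubs agree. Every other agent of $B$ has $|g_i|\le1+3\theta<2$, and so follows the hubs.

Thus $B$ is unanimous, and the loss (5) is at most $2ns+1+s$. It follows that
$$R_{\rm b}\le\frac{2Ns+1+s}{(1+s)m}\ \longrightarrow\ \frac{2s}{(1+s)\rho}<\frac{2s}\rho\qquad(N\to\infty).$$
∎

## VIII. Summary

We bounded how much the choice of network can improve the risk-security tradeoff for log-linear learning with a common, possibly random, gain. On large connected networks with small $\alpha_{\rm sys}$, a fixed budget below two links per agent leaves a constant risk. For budgets $\rho\ge2$, the optimal risk is asymptotic to $2\alpha_{\rm sys}/\rho$ as $\rho\alpha_{\rm sys}\to0$. Removing the tradeoff takes $\Theta(1/\alpha_{\rm sys})$ links per agent. We have not determined the best constant in this last threshold or in Corollary 1.
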